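\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lr}{\leftrightarrow}

\begin{document}
\title{A discontinuous heat capacity on a network with loops:\\ the Ising model in five or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing calculations for the Ising ferromagnet suggest that the heat capacity stays finite at the phase transition and jumps. These calculations neglect long loops, so the jump could be an artifact. We prove that it is real for the nearest-neighbor model on the hypercubic lattice in every dimension $d\ge5$. The zero-field heat capacity has finite limits on both sides of the critical temperature, and the limit on the ordered side is strictly larger. For the same lattices we prove that the susceptibility of the ordered phase diverges as $1/|T-T_c|$, with exactly half the amplitude found above $T_c$. In particular the low-temperature exponents are $\alpha'=0$ and $\gamma'=1$. The main step is a bound of the correct order on finite random current clusters in the ordered phase, which holds all the way to the critical point.
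\end{abstract}
\maketitle

\section{Introduction}
Loops are what make probabilistic models on networks hard to solve. On a tree the marginal probabilities obey a closed recursion, and for the Ising ferromagnet on a regular tree this recursion gives the transition described by Landau theory. The magnetization grows as a square root, the susceptibility diverges as $1/|T-T_c|$, and the heat capacity has a finite jump. Kirkley, Cantwell, and Newman~\cite{KCN} extended the recursion to include all loops up to a chosen length. On a network with many short loops they found a heat capacity that still appeared to jump, and they contrasted this with the divergence expected on low-dimensional lattices.

A method of this kind, however, cannot tell us whether the jump belongs to the model or to the approximation, since it always discards the long loops. On the square lattice the true heat capacity diverges~\cite{Onsager}. The classical prediction is that the jump survives on the lattice $\Z^d$ when $d>4$. This is a demanding test case, because every edge lies on many short loops and no finite neighborhood contains all the loops through a node.

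Much of the classical picture has been proved for $d\ge5$. Above the critical temperature the heat capacity is bounded~\cite{Sokal} and the susceptibility has exponent~1~\cite{Aizenman}, and Panis~\cite{Panis} has shown that the susceptibility has a limiting amplitude. The magnetization has its mean-field exponents, both at the critical temperature and below it~\cite{AF,ABF}. The near-critical correlation length in a field is studied in Ref.~\cite{Panis26}. Fluctuations in the ordered phase at zero field are less well understood. Truncated correlations decay exponentially at each fixed $T<T_c$~\cite{DGR,GPPS}, but these results do not give their size as $T$ approaches $T_c$. To our knowledge it has not been shown that the heat capacity stays bounded in this limit, or that the susceptibility has exponent~1. The obstacle is that truncated correlations in the ordered phase are not monotone in the couplings, so the diagrammatic bounds used above $T_c$ do not apply. One must also rule out a large contribution from rare droplets of the opposite phase.

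In this paper we find the leading behavior of the heat capacity and susceptibility on both sides of the transition, for the nearest-neighbor model on $\Z^d$ with $d\ge5$. We first treat a nonzero field, which cuts off long-range correlations, and then show that the field can be removed. The second step is the main one. We combine the random current expansion with Gaussian domination for the overlap of two replicas, and find that a finite cluster almost never lowers the magnetization over a large region. A long finite cluster must therefore pass close to the infinite one many times without joining it, and this is very unlikely.

\section{Materials and Methods}

\subsection{Model description}
Let $d\ge5$. Each node $x\in\Z^d$ carries a spin $\sigma_x=\pm1$ and is joined to its nearest neighbors and to a \emph{ghost} node whose spin is $+1$. For an edge $e$ let $\sigma_e$ be the product of the spins at its ends. Given couplings $J_e\ge0$, we write $\av{\cdot}_J$ for the limit of the Boltzmann distributions $Z(J)^{-1}\exp\sum_eJ_e\sigma_e$ in boxes with plus boundary conditions. The homogeneous model has coupling $\beta$ on lattice edges and $h$ on ghost edges. For this model we define
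\begin{equation}
M=\av{\sigma_0},\quad \Gamma(x,y)=\av{\sigma_x\sigma_y},\quad G=\Gamma-M^2,\quad \chi=\sum_xG(0,x),\quad \cE=d\av{\sigma_e},
\end{equation}
where $e$ is any lattice edge. The zero-field heat capacity per spin is $C(\beta)=\beta^2\partial_\beta\cE(\beta,0)$. We put $t=\beta-\beta_c$, so that $t>0$ in the ordered phase, and $t_+=\max(t,0)$. For $h>0$ we put $L=M/h$.

Throughout, $\beta_c/2\le\beta\le2\beta_c$ and $0\le h\le1$, and inhomogeneous couplings $J$ lie between zero and the homogeneous values. We write $m_J(x)=\av{\sigma_x}_J$. For a set $K$ of nodes, $J\setminus K$ is obtained by deleting all edges that touch $K$, and $m_K$ is the magnetization of the homogeneous model after this deletion. Distances are in the maximum norm, $B_R(x)$ is the ball of radius $R$, $B_R=B_R(0)$, and $\omega(x)=(1+|x|)^{2-d}$. Since $d\ge5$,
\begin{equation}
\sum_{|x|\le R}\omega(x)\le CR^2,\qquad \sum_{|x|\ge R}\omega(x)^2\le \frac CR,\qquad (\omega*\omega)(x)\le\frac{C}{1+|x|},\qquad \omega^2*\omega\le C\omega .
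\end{equation}
Constants $c,C>0$ without an argument may change from line to line. We use the following known results.

(a) Correlations are nonnegative and increase with $J$ (Griffiths). The covariance $\av{\sigma_x;\sigma_y}_J$ decreases with the fields (GHS~\cite{GHS}). Hence $M$ is concave in $h$ and $\chi\le L$. The GHS inequality also gives $0\le\partial_\beta m_K\le 2dM\partial_hm_K$, which integrates to
\begin{equation}
M(\beta,h)\le M\bigl(\beta',h+2d(\beta-\beta')M(\beta,h)\bigr)\qquad(\beta'<\beta).
\label{extrap}
\end{equation}

(b) If $J$ has uniform field $h$, then $m_J(x)$ is analytic with nonnegative real part in $\operatorname{Re}h>0$~\cite{LY}. Hence $|\partial_h^2m_J(x)|\le Cm_J(x)/h^2$.

(c) Near the critical point, $\chi(\beta,0)\asymp1/|t|$ for $t<0$, $M(\beta_c,h)\asymp h^{1/3}$, and $M(\beta,0)\asymp t^{1/2}$ for $t>0$~\cite{Aizenman,AF,ABF}. With Eq.~\eqref{extrap} this gives $M^3\le C(h+t_+M)$. In particular the Gibbs state is unique whenever $J\le(\beta_c,0)$. The homogeneous plus state is continuous in $(\beta,h)$~\cite{Raoufi}.

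(d) With $\cC=(-\beta\Delta)^{-1}$, whose kernel is comparable to $\omega$, every finitely supported $f$ satisfies
\begin{equation}
\Bigl\langle\exp\sum_xf(x)(\sigma_x-M)\Bigr\rangle_{\beta,h}\le\exp\tfrac12(f,\cC f).
\label{gauss}
\end{equation}
This is Gaussian domination~\cite{FSS}. To obtain this form, apply the usual statement on an even torus to $f$ minus its mean, let the torus grow at $h>0$, where the average spin converges to $M$, and then let $h\downarrow0$. Together with the Messager--Miracle-Sol\'e inequalities~\cite{MMS}, Eq.~\eqref{gauss} gives $G(0,x)\le C\omega(x)$.

\subsection{Cluster equations}
A current $n$ assigns a nonnegative integer to each edge and has weight $\prod_eJ_e^{n_e}/n_e!$. Its sources are the lattice nodes of odd degree. Let $\W^{A,B}$ be the product weight, divided by $Z^2$, on pairs $(n_1,n_2)$ with sources $A$ and $B$. Its total mass is $\av{\sigma_A}\av{\sigma_B}$. Clusters are the connected components of the edges on which $n_1+n_2>0$. The switching lemma~\cite{GHS,Aizenman} says that if $n_1+n_2$ contains a subgraph with sources $D$, then $A,B$ can be replaced by $A\triangle D,B\triangle D$ without changing the weight of $n_1+n_2$. This remains true when the two currents have different couplings, provided that the subgraph uses only edges where the couplings agree.

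We work in a box, counting its exterior as part of the ghost, and call a cluster \emph{free} if it does not contain the ghost. Define
\begin{equation}
\mu_{xy}(K)=\W^{xy,\emptyset}[\text{the cluster of $x$ is free and has node set $K$}]=w_{xy}(K)R(K)^2 .
\end{equation}
Here $w_{xy}(K)$ depends only on the lattice couplings inside $K$, and $R(K)=Z(J\setminus K)/Z(J)$ decreases with every coupling. Thus $\mu_{xy}(K)$ decreases with $h$ and increases with the box. All sums over free clusters below pass to infinite volume by monotone convergence.

Let $|n|$ be the total current on $K$. Its mean given $K$ is at most $C|K|$. For $\beta'<\beta$, the monotonicity of $R$ shows that
\begin{equation}
\text{the weight of the currents on $K$ at $\beta$ is at most $(\beta/\beta')^{|n|}$ times their weight at $\beta'$.}
\label{tilt}
\end{equation}
Given $K$, the currents outside it are sourceless currents for $J\setminus K$, and a node $z$ is joined to the ghost with probability $m_{J\setminus K}(z)^2$. Switching gives
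\begin{equation}
\av{\sigma_x;\sigma_y}_J=\sum_K\mu_{xy}(K),\qquad
\av{\sigma_x;\sigma_u\sigma_v}_J=\sum_K\mu_{xu}(K)\,m_{J\setminus K}(v)+(u\lr v).
\label{three}
\end{equation}

In the homogeneous model put $\mu=\sum_x\mu_{0x}$, which has total mass $\chi$. Let $\nu(K)$ be the weight under $\sum_{x,y}\W^{0x,0y}$ of the event that the cluster of $0$ is free with node set $K$. Switching and translation invariance give
\begin{equation}
\sum_K\mu(K)\sum_{w\in K}f(K-w)=\sum_K\nu(K)f(K).
\label{reroot}
\end{equation}
The central quantity in this paper is
\begin{equation}
Q=\sum_K\mu(K)|K|=\sum_K\nu(K).
\end{equation}

\subsection{Walks}
We also use the backbone expansion~\cite{Aizenman,AF}. Order the edges at each node, with the ghost edge first. Starting from a node $u$, examine the unexamined edges at the present node in order until one with odd current is found, cross it, and repeat. The exploration stops if it reaches the ghost. A \emph{walk} $\gamma$ is a possible initial part of this exploration that has not reached the ghost. It has $|\gamma|$ steps and visits each node at most $d+1$ times. It is \emph{fresh} if its last node is visited for the first time.

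Let $\tilde\gamma$ be the set of examined edges, let $J\setminus\gamma$ be $J$ with these edges deleted, and put
\begin{equation}
\rho_J(\gamma)=\prod_{e\in\gamma}\sinh J_e\prod_{e\in\tilde\gamma\setminus\gamma}\cosh J_e\;\frac{Z(J\setminus\gamma)}{Z(J)}
=\frac{\prod_{e\in\gamma}\tanh J_e}{\bigl\langle\prod_{e\in\tilde\gamma}(1+\sigma_e\tanh J_e)\bigr\rangle_{J\setminus\gamma}} .
\label{rho}
\end{equation}
On the event that the exploration begins with $\gamma:u\to w$, the weight factorizes into $\rho_J(\gamma)$ and a current for $J\setminus\gamma$ in which the source $u$ has moved to $w$. In particular $\rho_J(\gamma_1\gamma_2)=\rho_J(\gamma_1)\rho_{J\setminus\gamma_1}(\gamma_2)$. It follows that the fresh walks from $u$ to $w$ have total weight at most $\av{\sigma_u\sigma_w}_J$, and all walks from $u$ to $w$ have at most $d+1$ times this weight. The denominator in Eq.~\eqref{rho} increases with $J$, so for $\beta_c/2\le\beta'\le\min(\beta,\beta_c)$,
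\begin{equation}
\sum_{\gamma:u\to w,\;|\gamma|\le n}\rho_J(\gamma)\le C(\beta/\beta')^nG_{\beta',0}(u,w).
\label{short}
\end{equation}

Suppose that $J$ has uniform field $h>0$. A fresh walk can be completed by a step to the ghost, which multiplies its weight by at least $h/3$. All its continuations together multiply its weight by at most $M$. Therefore
\begin{equation}
\sum_{\gamma\text{ fresh, from }u}\rho_J(\gamma)\le3L,
\label{gold}
\end{equation}
and the part of $m_J(u)$ due to explorations that visit more than $n$ distinct nodes is at most $Me^{-n/3L}$.

Now let $J'\le J$ differ only on edges that touch a set $A$. An exploration that reaches the ghost without visiting $A$ has at least as much weight under $J'$ as under $J$. Hence
\begin{align}
0\le m_J(u)-m_{J'}(u)&\le M\sum_{w\in A}\Gamma(u,w) &&\text{if $A$ is finite,}\label{inf1}\\
m_J(u)-m_{J'}(u)&\le M\Bigl[e^{-n/3L}+C(\beta/\beta')^{dn}\sum_{w\in A}G_{\beta',0}(u,w)\Bigr] &&\text{if $J$ has uniform field $h>0$.}\label{inf2}
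\end{align}

For walks $\gamma:0\to x$ and $\gamma':0\to y$, condition $\W^{0x,0y}$ on the two explorations beginning with $\gamma$ and $\gamma'$. Let $P_{\gamma\gamma'}(K)$ be the conditional probability that the cluster of $0$ is free with node set $K$, and let $|P_{\gamma\gamma'}|=\sum_KP_{\gamma\gamma'}(K)$. Then
\begin{equation}
\nu=\sum_{\gamma,\gamma'\text{ fresh}}\rho(\gamma)\rho(\gamma')P_{\gamma\gamma'},\qquad
\sum_{\gamma:0\to x,\;\gamma':0\to y}\rho(\gamma)\rho(\gamma')P_{\gamma\gamma'}\le C\mu_{xy}.
\label{pairs}
\end{equation}
In particular $Q\le9L^2$. Suppose we condition further on a ghost cluster that avoids the two walks. For nodes $z,u$ outside that cluster,
\begin{equation}
\Pr[\text{$z$ and $u$ are joined by a path avoiding the nodes of $\gamma\cup\gamma'$}]\le\Gamma(z,u)^2,
\label{dangle}
\end{equation}
since switching along such a path puts sources at $z$ and $u$ in both currents.

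\subsection{Calculating the heat capacity}
For lattice edges $e=uv$ and $f=xy$, the covariance $\av{\sigma_e;\sigma_f}$ is the weight under $\W^{uvxy,\emptyset}$ of the event that $u$ and $v$ lie in different clusters. Either one or both of these clusters are free. Separating the two cases, we get $d\sum_f\av{\sigma_e;\sigma_f}=\Psi+\Xi$, where
\begin{equation}
\Psi=\sum_{v\sim0}\sum_x\sum_{y\sim x}\sum_K\mu_{0x}(K)\,m_K(v)m_K(y),\qquad
\Xi=\frac12\sum_{v\sim0}\sum_x\sum_{y\sim x}\sum_{K\not\ni v,y}\mu_{0x}(K)\,G_K(v,y),
\label{PsiXi}
\end{equation}
and $G_K$ is the covariance after deleting $K$. This sum equals $\partial_\beta\cE$ when $h>0$ or $t<0$. We will see that it also does so at $h=0$ for small $t>0$. Let $c_0$ be the value of $\Xi$ at $(\beta_c,0)$. It is positive, and it is finite because its terms are at most $C\omega(x)^2$.

\begin{lemma}\label{lem:Xi}
If $(\beta,h)\to(\beta_c,0)$ with $t_+M^2Q$ bounded, then $\Xi\to c_0$.
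\end{lemma}
\begin{proof}
Each fixed edge $f$ contributes $O(M^2)$ to $\Psi$, so its contribution to $\Xi$ converges to the critical value. It remains to bound the terms with $|x|>R$. For $t\le0$ they are at most $C\omega(x)^2$. For $t>0$, view $\Xi$ as a sum over pairs of disjoint free clusters. By Eq.~\eqref{tilt}, the pairs in which both total currents are at most $A/t$ contribute at most $Ce^{CA}\omega(x)^2$. For the other pairs we may assume by symmetry that $K$ has the larger current, and use $G_K(v,y)\le M^2+C\omega(x)$. Their total over $|x|>R$ is at most $CtM^2Q/A+C/R$. Now choose $A$ large and then $R$ large.
\end{proof}

Any jump must therefore come from $\Psi$, which vanishes at zero field when $t<0$.

\section{Results}

\subsection{Behavior at the phase transition}
\begin{theorem}\label{main}
For the nearest-neighbor Ising ferromagnet on $\Z^d$ with $d\ge5$ there are constants $c_0,\kappa,\lambda\in(0,\infty)$ with the following properties. The zero-field heat capacity exists for all $\beta\ne\beta_c$ close to $\beta_c$, and
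\begin{equation}
\lim_{\beta\uparrow\beta_c}C(\beta)=\beta_c^2c_0,\qquad
\lim_{\beta\downarrow\beta_c}C(\beta)=\beta_c^2\Bigl(c_0+\frac{\kappa^2}{2\lambda}\Bigr).
\end{equation}
In the plus state at zero field, as $t\downarrow0$,
\begin{equation}
\chi(\beta_c-t)\sim\frac1{\kappa t},\qquad \chi(\beta_c+t)\sim\frac1{2\kappa t},\qquad M(\beta_c+t)\sim\sqrt{\kappa t/\lambda}.
\end{equation}
\end{theorem}

The formula for $\chi(\beta_c-t)$ is due to Panis~\cite{Panis}. Eliminating $\kappa$ and $\lambda$, we see that the size of the jump is the limit of $\beta_c^2M(\beta_c+t)^2/[2t^2\chi(\beta_c-t)]$.

\subsection{Nonzero field}
The preliminary step is to evaluate $M$, $\chi$, and $\Psi$ when the field is comparable to $|t|^{3/2}$ or larger.

\begin{proposition}\label{prop:field}
There are $\kappa,\lambda>0$ such that the following holds. Fix $s\in\mathbb R$ and $\eta>0$, and let $\cM(s,\eta)$ be the positive root of $\eta=\lambda\cM^3-\kappa s\cM$. If $t=s\epsilon^2$ and $h=\eta\epsilon^3$, then as $\epsilon\downarrow0$,
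\begin{equation}
M/\epsilon\to\cM,\qquad \epsilon^2\chi\to\partial_\eta\cM,\qquad \Psi\to\kappa^2\cM^2\partial_\eta\cM .
\end{equation}
Moreover $\chi(\beta,0)\sim1/(\kappa|t|)$ as $t\uparrow0$.
\end{proposition}

The proof is in Sections~\ref{SI:ratio} and~\ref{SI:field} of the Supporting Materials. It does not allow us to set $\eta=0$. The bounds $\chi\le L$ and $Q\le9L^2$ blow up in that limit, and very large clusters, which any $\eta>0$ suppresses, might dominate the fluctuations at zero field.

\subsection{The ordered phase at zero field}
Our main estimate excludes this possibility. Below, subscripts $0$ and $1$ refer to the fields $0$ and $h_1$.

\begin{proposition}\label{prop:zero}
For $h=0$ and small $t>0$,
\begin{equation}
Q\le C/t^2,\qquad \chi\le C/t,\qquad G(0,x)\le e^{-c(\log|x|)^{3/2}}\quad\text{when }\log|x|\ge t^{-2}.
\end{equation}
Fix $A>0$ and $0<\eta\le1$, and let $h_1=\eta t^{3/2}$. Apart from a family of total $\mu_0$-weight $o(1)$, every $K\ni0$ with $|K|\le A/t$ satisfies
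\begin{equation}
\mu_1(K)\le\mu_0(K)\le e^{CA\eta+o(1)}\mu_1(K),\qquad 0\le m_{K,1}(v)-m_{K,0}(v)\le(C\eta+o(1))\sqrt t
\end{equation}
for all $v$ adjacent to $K$, uniformly as $t\downarrow0$. The first comparison also holds for each $\mu_{0x}$.
\end{proposition}

The proof is in Sections~\ref{SI:conc} to~\ref{SI:zero} of the Supporting Materials.

\begin{proof}[Proof of Theorem~\ref{main}]
The statements for $\beta<\beta_c$ follow from Lemma~\ref{lem:Xi} and Proposition~\ref{prop:field}. Let $t>0$ be small. The terms in Eq.~\eqref{PsiXi} are at most $G_{\beta,0}(0,x)$ for every $h\ge0$. By Proposition~\ref{prop:zero}, the series $\sum_f\av{\sigma_e;\sigma_f}$ therefore converges uniformly in $h$ and locally uniformly in $\beta$. Its terms are continuous, so $\cE(\beta,0)$ is continuously differentiable with derivative $\Psi+\Xi$. Since $tM^2Q$ is bounded, $\Xi\to c_0$.

Next we compare $t\chi$ and $\Psi$ at the fields $0$ and $h_1$. At either field, the clusters with $|K|>A/t$ contribute at most $Ct^2Q/A\le C/A$. The contributions of the other clusters differ by at most $C(e^{CA\eta}-1)+C\eta+o(1)$. By concavity we also have $M_1-M_0\le h_1\chi\le C\eta\sqrt t$. Now let $t\downarrow0$, then $\eta\downarrow0$, then $A\to\infty$, and use Proposition~\ref{prop:field} with $s=1$. As $\eta\downarrow0$ we have $\cM^2\to\kappa/\lambda$ and $\partial_\eta\cM=1/(3\lambda\cM^2-\kappa)\to1/(2\kappa)$. Thus $M^2/t\to\kappa/\lambda$, $t\chi\to1/(2\kappa)$, and $\Psi\to\kappa^2/(2\lambda)$.
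\end{proof}

\section{Discussion}
We have shown that on hypercubic lattices of five or more dimensions the discontinuity suggested by message passing is a property of the Ising model itself. Loops change the constants $\beta_c$, $c_0$, $\kappa$, and $\lambda$, but they leave the form of the leading singularity and the ratio of the susceptibility amplitudes unchanged. Equation~\eqref{PsiXi} also shows where the jump comes from. In the ordered phase two distant edges can be correlated through a single finite cluster, with their other ends attached to the infinite one. This process has weight asymptotic to $\kappa^2M^2\chi$, and the vanishing of $M^2$ exactly offsets the divergence of $\chi$.

The proof uses Gaussian domination, and so does not extend directly to irregular networks such as those studied in Ref.~\cite{KCN}. Its main role is to exclude droplets, in Lemma~\ref{lem:bad}, and it would be interesting to know whether good expansion could play the same role. We have not obtained rates of convergence, and our results say nothing about $d\le4$.

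\appendix
\section{Supporting Materials}

\subsection{Local response to a small magnetization}\label{SI:ratio}
In this section $(\beta_k,h_k)\to(\beta_c,0)$ with $M_k>0$, and $J_k\le(\beta_k,h_k)$. If $J_k\to J$ on every edge, then the states converge to the unique Gibbs state for $J$.

The following lemma uses the second moment argument of Aizenman and Duminil-Copin~\cite{ADC}, which Panis~\cite{Panis} applied to construct the incipient infinite cluster. Our choice of weights allows it to be used on both sides of $\beta_c$ and in the presence of distant defects.

\begin{lemma}\label{lem:ratio}
Suppose that $J_k\to\beta_c$ on every lattice edge and $m_{J_k}(w)/M_k\to1$ for every $w$. Let $J_k'\le J_k$ differ from $J_k$ on a fixed finite set of edges, with $J_k'\to J'$. Then $m_{J_k'}(u)/M_k$ converges to a limit $\alpha_{J'}(u)$ that depends only on $J'$ and $u$.
\end{lemma}
\begin{proof}
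Pass to a subsequence along which $a(w)=\lim m_{J'_k}(w)/M_k$ exists for all $w$. By Eq.~\eqref{inf1}, $0\le1-a(w)\le C\omega(w)$. Here constants may depend on $u$ and the set of edges. Drop the index $k$, and let $\Phi=\prod_e(J'_e/J_e)^{n_{1,e}+n_{2,e}}\in[0,1]$ and $\zeta=Z(J')/Z(J)$, which has a positive limit. For $\W=\W^{u,\emptyset}$, switching gives
\begin{gather}
\W[\Phi]=\zeta^2m_{J'}(u),\qquad \W[\Phi;w\lr u]=\zeta^2\av{\sigma_u\sigma_w}_{J'}m_{J'}(w),\qquad \W[w\lr u]=\av{\sigma_u\sigma_w}_Jm_J(w),\\
\W[w\lr u,\,w'\lr u]\le\av{\sigma_u\sigma_w}_J\av{\sigma_w\sigma_{w'}}_Jm_J(w')+(w\lr w').
\label{twopt}
\end{gather}
The last inequality is Proposition~A.3 of Ref.~\cite{ADC}, with the ghost as one source. To check it, switch to $\W^{uw,w}$ and condition on the cluster of $w'$. The probability that this cluster misses $w$ is the sourceless expectation of a product $ab$ of two ratios of correlations in $[0,1]$, and $1-ab\le(1-a)+(1-b)$.

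Write $G_c=G_{\beta_c,0}$. Translate a box $\Lambda_n$ of side $n$ so that the function $x\mapsto\sum_{w\in\Lambda_n}G_c(x,w)$ takes its maximum $s_n$ at $x=u$. By (c), $s_n\to\infty$. Let $N_n$ be $s_n^{-1}$ times the number of nodes of $\Lambda_n$ joined to $u$. Normalize $\W$ and let $k\to\infty$. Then $N_n$ has limiting mean $1$. By Eq.~\eqref{twopt}, the upper limit of the mean of $N_nN_{n'}$ is at most $2$, and also at most $1+C|\Lambda_n|/(s_ns_{n'})$.

Averaging the $N_n$ over many rapidly increasing values of $n$, we obtain for each $\delta>0$ a variable $\sum_wb_w\one\{w\lr u\}$ with $\max b_w\le\delta$, limiting mean $1$, and limiting variance at most $\delta$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Bigl|a(u)-\sum_wb_wa(w)\av{\sigma_u\sigma_w}_{J'}\Bigr|\le C\sqrt\delta .
\end{equation}
Replacing $a(w)$ by $1$ changes the sum by at most $C\delta\sum\omega^2$. The result no longer depends on the sequence, so neither does $a(u)$.
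\end{proof}

Call the sequence \emph{regular} if $h_k>0$ and $t_kL_k$ is bounded above. Then $M_k^2L_k$ is bounded by (c), and $L_k\ge\chi_k\to\infty$. Put $\|A\|=\sum_{w\in A}\omega(w)$. Call $J_k$ \emph{admissible} if it has uniform field $h_k$, converges on every edge to some $J$, and equals $\beta_k$ on all lattice edges that do not touch a set $A_k$, where $\lim_R\limsup_k\|A_k\setminus B_R\|=0$.

\begin{lemma}\label{lem:two}
For a regular sequence, admissible couplings, and a lattice edge $e$,
\begin{equation}
\partial_h\av{\sigma_e}_{J_k}=\kappa_J(e)M_k\chi_k+o(M_kL_k),
\end{equation}
where $\kappa_J(e)\ge0$ depends only on $J$ and $e$.
\end{lemma}
\begin{proof}
Take $n=\lceil TL\rceil$ in Eq.~\eqref{inf2}. It shows that reducing couplings next to a set $A$ changes $m(u)/M$ by at most
\begin{equation}
e^{-T/3}+Ce^{CT}\|A\|\qquad\text{for every }T\ge1.
\label{inf3}
\end{equation}
We may therefore restore the couplings outside $B_R$, apply Lemma~\ref{lem:ratio}, and let $R\to\infty$. This shows that $m_{J_k}(u)/M_k$ has a limit $\alpha_J(u)$. The same holds with any fields in $[h_k,2h_k]$. So $m_{J_k}(u)-\alpha_J(u)M$ is $o(M_k)$ on this interval, and by (b) its second derivative is $O(M_k/h_k^2)$. Hence
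\begin{equation}
\partial_hm_{J_k}(u)=\alpha_J(u)\chi_k+o(L_k).
\label{deriv}
\end{equation}

Let $e=uv$ and $\mu_u=\sum_x\mu_{ux}$, computed with couplings $J_k$. Pass to a subsequence along which $\chi_k/L_k\to\theta$. The $\mu_u$-weight of the event that both currents vanish on a finite set $E$ of lattice edges is $[Z(J_k\setminus E)/Z(J_k)]^2\partial_hm_{J_k\setminus E}(u)$, where $J_k\setminus E$ has these edges deleted. Let $K_R$ be the cluster of $u$ formed with edges inside $B_R$. By Eq.~\eqref{deriv} and inclusion--exclusion, the distribution of $K_R$ under $\mu_u/L_k$ converges to $\theta$ times a measure determined by $J$.

We claim that $L_k^{-1}\mu_u[\,\|K\setminus K_R\|\,]\to0$ as $k\to\infty$ and then $R\to\infty$. Let $D(w)$ be the weight of fresh walks from $u$ to $w$, and $D_R(w)$ the weight of those that leave $B_R$. Switching to sources $\{u,w\},\{w,x\}$ and using Eq.~\eqref{gold} gives $\mu_u[w\in K\setminus K_R]\le3LD_R(w)$. We have $D\le M^2+C\omega$ and $\sum D\le3L$. Splitting the sum at $|w|=L^{2/5}$ gives
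\begin{equation}
\sum_{|w|>R'}D(w)\omega(w)\le C/R'+CM^2L^{4/5}+CL^{-1/5}=C/R'+o(1).
\end{equation}
For fixed $w$, the weight $D_R(w)$ is at most $\av{\sigma_u\sigma_w}_{J_k}$ minus the weight of the fresh walks inside $B_R$. Both terms converge as $k\to\infty$. Since $m_J=0$, Eq.~\eqref{three} shows that finite walks account for all of $\av{\sigma_u\sigma_w}_J$. Hence
\begin{equation}
\lim_R\limsup_kD_R(w)=0,
\label{return}
\end{equation}
and the claim follows.

By Eq.~\eqref{three}, $\partial_h\av{\sigma_e}=\sum_K\mu_u(K)m_{J_k\setminus K}(v)+(u\lr v)$. Keeping the ghost edges of $K$ changes $m_{J_k\setminus K}(v)$ by at most $h=o(M)$. The claim and Eq.~\eqref{inf3} then let us replace $K$ by $K_R$. Finally, $m_{J_k\setminus K_R}(v)/M_k$ converges for each of the finitely many values of $K_R$. The resulting limit is $\theta$ times a quantity that decreases with $R$, and letting $R\to\infty$ defines $\kappa_J(e)$.
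\end{proof}

For homogeneous couplings we obtain, along every regular sequence,
\begin{equation}
\partial_\beta M=\partial_h\cE=\kappa M\chi+o(ML),\qquad \kappa=d\,\kappa_{\beta_c}(e).
\label{burgers}
\end{equation}
This is an asymptotic equality version of the Burgers-type inequality used in Ref.~\cite{AF}.

\begin{lemma}\label{lem:lambda}
Write $\chi_0=\chi(\beta,0)$. There is $\lambda\ge0$ such that $1/\chi=1/\chi_0+(3\lambda+o(1))M^2$ whenever $\beta\uparrow\beta_c$, $h>0$, and $M^2\chi_0\to0$.
\end{lemma}
\begin{proof}
In this proof $\mu$ and $\nu$ are taken at zero field. We have $\chi=\sum_K\mu(K)e^{-2I(K)}$, where $I(K)=\ln[R_0(K)/R_h(K)]$. Let $J(s,K)$ have couplings $s\beta$ on the lattice edges touching $K$. Interpolating in $s$ gives
\begin{equation}
I(K)=|K|\ln\cosh h+\beta\int_0^1\sum_{e\text{ touches }K}\Delta_{s,K}(e)\,ds,\qquad
\Delta_{s,K}(e)=\av{\sigma_e}_{J(s,K),h}-\av{\sigma_e}_{J(s,K),0},
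\end{equation}
and $0\le\Delta_{s,K}(e)\le M^2$ by GHS.

The probability measure $\nu/\chi_0^2$ is the law of the cluster of $0$ for two independent currents. Each of their walks visits a node $b$ with probability at most $G_{\beta,0}(0,b)$. By Eq.~\eqref{dangle}, $\Pr[w\in K]\le C\omega(w)$ and $\mathrm E|K|\le C\chi_0$. Expanding the exponential and using Eq.~\eqref{reroot}, we get
\begin{equation}
\frac{\chi_0-\chi}{M^2\chi_0^2}=2\beta\,\mathrm E\int_0^1\sum_{v\sim0}\frac{\Delta_{s,K}(0v)}{M^2\,|K\cap\{0,v\}|}\,ds+O(M^2\chi_0)+O(L^{-2}).
\label{lam}
\end{equation}
In particular $\chi\sim L\sim\chi_0$, uniformly over fields in $(0,h]$.

We show that $K$ converges in law for the complete separable metric $\|K\triangle K'\|$. The probability that one current vanishes on a finite set $E$ is $[Z(\beta\setminus E)/Z(\beta)]\lim_{h\downarrow0}m_{\beta\setminus E}(0)/M$, which converges by Lemma~\ref{lem:ratio}. So each $K_R$ converges in law. Also $\mathrm E\|K\setminus B_{R'}\|\le C/R'$. If a fixed node $w$ lies in $K\setminus K_R$ with $R$ large, then one of two things happens. Either $w$ is joined to distance $R'$ off the two walks, or one of the walks first visits a node of $B_{R'+1}(w)$ after leaving $B_R$. The first has probability at most $C(R')^{3-d}$ by Eq.~\eqref{dangle}, and the second is controlled by Eq.~\eqref{return}. This proves the convergence.

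By Skorokhod's theorem we may assume that $K$ converges almost surely, and then $J(s,K)$ is admissible. Integrating Lemma~\ref{lem:two} over fields in $(0,h]$ shows that $\Delta_{s,K}(e)/M^2$ converges to $\kappa_J(e)/2$ for the limiting couplings $J$. By bounded convergence, Eq.~\eqref{lam} has a limit, which we call $3\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:field}}\label{SI:field}
By (c) and Eq.~\eqref{extrap}, $M/\epsilon$ is bounded above and below on compact subsets of $\{\eta>0\}$. By (a) and (b), its first derivatives and its second derivative in $\eta$ are locally bounded. Along a subsequence, therefore, $M/\epsilon$ and $\epsilon^2\chi$ converge locally uniformly to a function $\cM$ and to $\partial_\eta\cM$. Equation~\eqref{burgers} gives $\partial_s\cM=\kappa\cM\partial_\eta\cM$. Following characteristics backward in $s$, we find
\begin{equation}
\eta=\psi(\cM)-\kappa s\cM,
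\end{equation}
where $\psi$ is the inverse of $\cM(0,\cdot)$. By (c), $\psi(m)\asymp m^3$.

Take $s<0$ and integrate Lemma~\ref{lem:lambda} with respect to $M$. For $m^2\le\delta|s|$ this gives
\begin{equation}
\psi(m)+\kappa|s|m=a_sm+(\lambda+o_\delta(1))m^3,
\end{equation}
where $a_s$ is any subsequential limit of $1/(\epsilon^2\chi_0)$ and the error tends to zero with $\delta$, uniformly in $s$. Letting $m\to0$ gives $a_s=\kappa|s|$. Letting $s\to-\infty$ then gives $\psi(m)=\lambda m^3$. Both constants are positive by (c). This identifies the limits of $M$ and $\chi$, and gives $\chi_0\sim1/(\kappa|t|)$.

We turn to $\Psi$. Compare $\beta'<\beta$ at the same field. By Eq.~\eqref{tilt} and $Q\le9L^2$,
\begin{equation}
\sum_{x,K}\bigl|\mu^\beta_{0x}(K)-\mu^{\beta'}_{0x}(K)\bigr|\le C(\beta-\beta')L^2+|\chi(\beta)-\chi(\beta')| .
\end{equation}
By (a), $m_K$ changes by at most $2d(\beta-\beta')ML$. Hence
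\begin{equation}
|\Psi(s,\eta)-\Psi(s',\eta)|\le C|s-s'|+o(1)
\label{lip}
\end{equation}
on compact sets, where $C$ depends only on $d$ and the set.

We have $\partial_\beta\cE=c_0+\Psi+o(1)$ by Lemma~\ref{lem:Xi}, and $0\le\cE(\beta,h)-\cE(\beta,0)\le dM^2$ by GHS. Together with Eq.~\eqref{burgers}, these show that along a further subsequence $[\cE-\cE(\beta_c,0)]/\epsilon^2$ converges to a function of the form $F(s)+\kappa\cM^2/2$. By Eq.~\eqref{lip}, $F$ is differentiable and
\begin{equation}
\Psi\to F'(s)-c_0+\kappa^2\cM^2\partial_\eta\cM .
\end{equation}
For $s<0$, letting $\eta\downarrow0$ gives $F(s)=c_0s$. Equation~\eqref{lip} at $\eta=1$ shows that $F'$ is Lipschitz on $[-1,1]$, with the same constant for every subsequential limit. Replacing $\epsilon$ by $T\epsilon$ replaces $F'(s)$ by $F'(T^2s)$. Letting $T\to\infty$, we conclude that $F'$ is constant, and so equals $c_0$. \qed

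\subsection{Finite clusters rarely deplete their surroundings}\label{SI:conc}
From now on $t>0$ is small and $0\le h\le t^{3/2}$, so that $M\asymp\sqrt t$. Errors $o(1)$ refer to $t\downarrow0$ and are uniform in the fields, clusters, and walks. Set
\begin{equation}
\ell=\lceil1/t\rceil,\qquad r_1=\lceil t^{-1/2d}\rceil,\qquad r_2=r_1^2,\qquad n_*=\lceil t^{-5d-3}\rceil,\qquad g(x)=G_{\beta_c-t,0}(0,x).
\end{equation}
Then $g\le C\omega$ and $\sum g\le C/t$. For a function $p\ge0$ and a finite set $K$, define the \emph{deficit}
\begin{equation}
D_p(K)=\sum_zp(z)\bigl[M^2-m_K(z)^2+\one\{z\in K\}\bigr].
\end{equation}
Let $p_a(z)=t\,g(z-a)\one\{|z-a|>r_1\}$. The set $\cB(K)$ of \emph{bad} nodes consists of those $a\in B_{2n_*}$ for which $D_{p_a}(K)>tr_1^{-1/8}$. A node $u$ is \emph{clear} if $B_{6r_2}(u)\subset B_{2n_*}\setminus\cB(K)$. For $a\in B_{2n_*}\setminus\cB(K)$ we have
\begin{equation}
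\sum_{z\in K,\;|z-a|>r_1}g(z-a)=o(1),\qquad t\sum_zg(z-a)\Bigl(1-\frac{m_K(z)}M\Bigr)=o(1).
\label{good}
\end{equation}

\begin{lemma}\label{lem:bad}
If $p\ge0$ is summable and $0\le s\|\cC p\|_\infty\le c$, then for all $x,y$,
\begin{equation}
\sum_K\mu_{xy}(K)e^{sD_p(K)}\le2\exp\bigl(Cs^2[\,\|p\|_2^2+M^2(p,\cC p)]\bigr).
\label{mgf}
\end{equation}
Consequently $\mu_{xy}[\cB\ne\emptyset]\le\exp(-t^{-c})$ and $\mu_{xy}[\,|\cB|>t^{-5d}]\le\exp(-t^{-3})$.
\end{lemma}
\begin{proof}
By monotone convergence we may assume that $p$ has finite support. Take independent replicas $\sigma,\sigma'$, and put $q=\sigma-\sigma'$ and $\tau=\sigma\sigma'$. For a finite set $A$,
\begin{equation}
\tfrac12\av{q_xq_y\tau_A}=\av{\sigma_x\sigma_y\sigma_A}\av{\sigma_A}-\av{\sigma_x\sigma_A}\av{\sigma_y\sigma_A}.
\end{equation}
Switch both terms to $\W^{xy,\emptyset}$. The first then requires every free cluster to meet $A$ an even number of times, and the second requires the same for $A\triangle\{y\}$. They cancel when $y$ is joined to the ghost. What remains is $\sum_K\mu_{xy}(K)(-1)^{|A\cap K|}\av{\sigma_{A\setminus K}}_{K}^2$, where the last expectation has $K$ deleted. By linearity, every local function $F$ satisfies
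\begin{equation}
\tfrac12\av{q_xq_yF(\tau)}=\sum_K\mu_{xy}(K)\,\mathrm E_KF(\tau).
\end{equation}
Under $\mathrm E_K$ we have $\tau=-1$ on $K$, and elsewhere $\tau$ is the overlap of two replicas with $K$ deleted. Since $D_p(K)=\mathrm E_K\sum p\,(M^2-\tau)$, Jensen's inequality bounds the left side of Eq.~\eqref{mgf} by $2\av{\exp s\sum p\,(M^2-\tau)}$.

Put $X=\sigma-M$ and $X'=\sigma'-M$, so that $M^2-\tau=-M(X+X')-XX'$. We separate the two terms by the Cauchy--Schwarz inequality. Equation~\eqref{gauss} bounds the linear term. For the other, let $\phi$ be a Gaussian field with covariance $\cC$, and apply Eq.~\eqref{gauss} first to $X'$ and then to $X$:
\begin{equation}
\av{e^{-2s\sum pXX'}}\le\av{e^{2s^2(pX,\cC pX)}}=\mathrm E\av{e^{2s\sum pX\phi}}\le\mathrm E\,e^{2s^2(p\phi,\cC p\phi)}=\det\bigl(1-4s^2(\cC P)^2\bigr)^{-1/2}.
\end{equation}
Here $P$ is multiplication by $p$. The spectral radius of $\cC P$ is at most $\|\cC p\|_\infty$, and $\operatorname{tr}(\cC P)^2\le C\|p\|_2^2$ because $\sum\omega^2<\infty$. This proves Eq.~\eqref{mgf}.

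Now take nodes $a_1,\dots,a_k$ at mutual distances at least $kr_1$, and let $p=\sum_ip_{a_i}$. We have $\cC p_a\le Ctr_1^{-1/2}$ by the Cauchy--Schwarz inequality, and also $\cC p_a(x)\le Ct/(1+|x-a|)$. Hence $\|\cC p\|_\infty\le Ctr_1^{-1/2}$. Since $p_a\le Ct\,\cC(a,\cdot)$ and $\|p\|_1\le Ck$, the bracket in Eq.~\eqref{mgf} is at most $Ckt^2r_1^{-1/2}$. Taking $s=c\,r_1^{3/8}/t$ with $c$ small shows that the weight of the event that all $k$ nodes are bad is at most $2\exp(-ckr_1^{1/4})$.

There are at most $t^{-Ck}$ choices of the nodes. The first consequence follows with $k=1$. The second follows with $k=\lceil t^{-3}\rceil$, since any $t^{-5d}$ nodes include $k$ with the required separation.
\end{proof}

\subsection{Comparing two fields}
The next lemma turns the spatial averages in Eq.~\eqref{good} into bounds at individual nodes, including nodes adjacent to $K$. Let $h\le h_1\le t^{3/2}$. The subscript $1$ refers to the field $h_1$. Unmarked quantities, and the notion of a clear node, refer to the field $h$.

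\begin{lemma}\label{lem:compare}
Let $u$ be clear for $K$. Let $J$ be lattice couplings that equal $\beta$ on all edges not touching $K$, taken with a uniform field. Then
\begin{equation}
\frac{m_{J,1}(u)}{M_1}\le\frac{m_J(u)}M+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1)$ and $R$, and let $\ell'=\lceil\delta/t\rceil$. Apply Eq.~\eqref{short} with $\beta'=\beta_c-1/\ell'$ and with $\beta'=\beta_c-t$. It shows that, for any couplings, the walks from $u$ with at most $\ell'$ steps have total weight at most $C\ell'$, and those ending at $w$ have weight at most $Cg(w-u)$.

Expand both magnetizations according to the first $n$ steps of the exploration, use $\rho_J\ge\rho_{J,1}$, and average over $1\le n\le\ell'$. Explorations that have already reached the ghost contribute at most $Ch_1\ell'\le C\delta M_1$. Writing $w$ for the end of $\gamma$, we get
\begin{equation}
\frac{m_{J,1}(u)}{M_1}-\frac{m_J(u)}M\le C\delta+\frac1{\ell'}\sum_{1\le|\gamma|\le\ell'}\rho_{J,1}(\gamma)\Bigl[\frac{m_{J\setminus\gamma,1}(w)}{M_1}-\frac{m_{J\setminus\gamma}(w)}M\Bigr].
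\label{avg}
\end{equation}

Let $E$ be the part of $\tilde\gamma$ inside $B_R(w)$, including ghost edges. The first magnetization in the bracket is at most that of the homogeneous model with only $E$ deleted. By Eq.~\eqref{inf1}, the second is at least that of the model with $E$ and $K$ deleted, minus $M\sum_z\Gamma(z,w)$, where $z$ runs over the nodes of $\gamma$ with $|z-w|\ge R$. Cutting $\gamma$ at $z$ shows that this correction contributes at most $C(M^2\ell'+1/R)\le C(\delta+1/R)$ to Eq.~\eqref{avg}.

There are finitely many choices of $E$ relative to $w$. Lemma~\ref{lem:ratio}, applied by contradiction, therefore provides $R'$ and $\delta'>0$ with the following property. For small $t$, the two remaining ratios differ by at most $\delta$ whenever $m_K\ge(1-\delta')M$ throughout $B_{R'}(w)$. Note that this condition forces $K$ to avoid $B_{R'}(w)$. The walks for which it fails contribute at most
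\begin{equation}
\frac{C}{\delta\delta'}\sum_{a\in B_{R'}(u)}t\sum_zg(z-a)\Bigl(1-\frac{m_K(z)}M\Bigr)=o(1),
\end{equation}
by Eq.~\eqref{good}. Finally let $\delta\to0$ and $R\to\infty$.
\end{proof}

We draw two consequences. For the first, define the potential of the nearby part of $K$ by
\begin{equation}
Y_K(a)=\sum_{z\in K,\;|z-a|\le r_1}\omega(z-a).
\end{equation}
There is a constant $y_0\in(0,1)$, depending only on $d$, such that for small $t$,
\begin{equation}
m_K(a)\ge M/2\qquad\text{if $a$ is clear and }Y_K(a)\le y_0.
\label{exposed}
\end{equation}
To see this, take $h_1=t^{3/2}$ and apply Eq.~\eqref{inf2} with $\beta'=\beta_c-t$ and $n$ a large multiple of $\ell$. By Eq.~\eqref{good}, this gives $m_{K,1}(a)\ge\frac34M_1$ if $y_0$ is small. Lemma~\ref{lem:compare} transfers the bound to the field $h$.

For the second, suppose that $\cB(K)=\emptyset$, and let $e=uv$ be an edge in $B_{n_*+1}$. For $J$ as in the lemma, GHS gives
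\begin{equation}
\av{\sigma_e}_{J,1}-\av{\sigma_e}_J\le m_{J,1}(u)m_{J,1}(v)-m_J(u)m_J(v)\le M_1^2-M^2+o(t).
\end{equation}
Integrate this bound while switching off the lattice edges of $\tilde\gamma$, or those touching $K$. Switching off the ghost edges as well costs at most $h_1M_1=o(t)$ each. We obtain
\begin{equation}
\ln\frac{\rho(\gamma)}{\rho_1(\gamma)}\le C|\gamma|\bigl(M_1^2-M^2+o(t)\bigr),\qquad
\ln\frac{R(K)}{R_1(K)}\le C|K|\bigl(M_1^2-M^2+o(t)\bigr),
\label{ratio}
\end{equation}
the first for walks in $K\cap B_{n_*}$ and the second when $K\subset B_{n_*}$.

\subsection{Long walks meet the ghost cluster}
\begin{lemma}\label{lem:repel}
For each integer $r\ge1$ there is $c_r\ge e^{-Cr}$ such that, for all walks $\gamma,\gamma'$ from $0$,
\begin{equation}
\sum_KP_{\gamma\gamma'}(K)\exp\Bigl(c_r\sum_{b\in\gamma}\max_{a\in B_r(b)}m_K(a)^2\Bigr)\le2,
\end{equation}
where $b$ runs over the distinct nodes of $\gamma$.
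\end{lemma}
\begin{proof}
Condition on the parities of both currents, which determine the explorations. The edges then carry positive total current independently, and each lattice edge does so with probability at least $p=1-\cosh^{-2}\beta$. Divide the nodes of $\gamma$ into $(2r+1)^d$ classes so that the balls $B_r(b)$ within each class are disjoint.

Fix a class and reveal the ghost cluster one edge at a time. When it first enters one of the balls, no edge inside that ball has been revealed. At that moment, test a shortest path to the center. With probability at least $p^{dr}$ this joins the ghost to $\gamma$. The probability that the cluster of $0$ is free while the ghost cluster meets $k$ or more of these balls is therefore at most $(1-p^{dr})^k$.

Let $N$ count the balls of all classes that meet the ghost cluster. By convexity, $\mathrm E[e^{c_rN};\text{ free}]\le2$ for $c_r=p^{dr}/[4(2r+1)^d]$. Given $K$, a node $a$ belongs to the ghost cluster with probability $m_K(a)^2$. Jensen's inequality completes the proof.
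\end{proof}

To use this bound we need many nodes near $\gamma$ to which Eq.~\eqref{exposed} applies. Put
\begin{equation}
V_i(x)=\max(|x|,r)^{2-d}\,\one\{|x|\le ir_2\}.
\end{equation}
A walk $\gamma_0,\dots,\gamma_n$ is \emph{$(\varepsilon,r)$-sparse} if there is a set $\cA$ of at least $n/20$ times such that $\sum_{s\in\cA}V_3(x-\gamma_s)\le\varepsilon$ for every $x\in\Z^d$. A set $K$ is \emph{$n$-good} if $|\cB(K)|\le t^3n$. A walk from $0$ with $n\le n_*$ steps is \emph{tame} if it lies in some $n$-good set.

\begin{lemma}\label{lem:sparse}
Given $\varepsilon,A>0$ there is an $r$ such that, for small $t$ and all $j\ge4$, the tame walks with $j\ell<|\gamma|\le(j+1)\ell$ that are not $(\varepsilon,r)$-sparse have total weight at most $C\ell e^{-Aj}$.
\end{lemma}
\begin{proof}
Let $q=\lfloor j/2\rfloor$. Cut $\gamma$ into $q$ blocks with lengths in $(\ell,2\ell]$, followed by a remainder. We will average over all $\ell^q$ choices of the lengths. Call a block starting at $w$ \emph{dense} if $\sum_b(g*V_6)(w-b)>t^{-4/5}$, where $b$ runs over the positions of the walk up to the start of the block. Its \emph{interaction} is $\sum_s\sum_{s'\le s}V_6(\gamma_s-\gamma_{s'})$, where $s$ runs over the times of the block. Call a block \emph{crowded} if it is not dense and its interaction exceeds $\varepsilon'\ell$, with $\varepsilon'=2^{-d}\varepsilon$.

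Suppose that $\gamma$ lies in an $n$-good set, with $n=|\gamma|$. If $w$ is clear, Eq.~\eqref{good} bounds the sum defining density by $Cr_2^2r_1^2\le Ct^{-3/5}$. So at most $Cr_2^dt^3n\le Ct^2n<q/4$ blocks are dense.

Suppose also that fewer than $q/4$ blocks are crowded. The remaining blocks contain at least $q\ell/2$ times. For at least half of these times $s$, the sum of $V_6(\gamma_s-\gamma_{s'})$ over all these times $s'$ is at most $4\varepsilon'$. Let $\cA$ be the set of such $s$, so that $|\cA|\ge n/20$. For any $x$, let $\gamma_s$ be the nearest point to $x$ with $s\in\cA$. Then $V_3(x-\gamma_{s'})\le2^{d-2}V_6(\gamma_s-\gamma_{s'})$ for all $s'\in\cA$, so $\gamma$ is sparse. Thus the walks in the lemma have at least $q/4$ crowded blocks, for every choice of lengths.

Given the past, Eq.~\eqref{short} shows that the weight of the next block, averaged over its length, is at most a constant $C_1$. If the block is not dense, we bound its weighted interaction by cutting it at $s$, and also at $s'$ when $s'$ is in the block. The result is at most
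\begin{equation}
Ct^{-4/5}+C\ell\sum_xg(x)V_6(x)\le C\ell\,(t^{1/5}+1/r).
\end{equation}
So crowded blocks have averaged weight at most $\theta=C(t^{1/5}+1/r)/\varepsilon'$. The remainder has weight at most $C\ell e^{Cj}$. The total is at most $C\ell e^{Cj}(2C_1)^q\theta^{q/4}$, and the lemma follows by taking $r$ large.
\end{proof}

\begin{lemma}\label{lem:kill}
There is $\varepsilon>0$, depending only on $d$, such that for each $r$ there is $c_1>0$ with the following property for small $t$. If $\gamma$ is $(\varepsilon,r)$-sparse, $|\gamma'|\le|\gamma|=n$, and $4\ell<n\le n_*$, then
\begin{equation}
|P_{\gamma\gamma'}|\le4e^{-c_1tn}+2P_{\gamma\gamma'}[K\text{ is not $n$-good}].
\end{equation}
\end{lemma}
\begin{proof}
Condition on the cluster being free. A node $z\in K$ off the two walks is joined, by a path avoiding them, either to a neighbor of the walks within distance $r_2$ or to a node at distance $r_2$. At these distances $\Gamma\le C\omega$, since $M^2\le Cr_2^{2-d}$. By Eq.~\eqref{dangle},
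\begin{equation}
\Pr[z\in K]\le C\sum_{b\in\gamma\cup\gamma',\;|b-z|\le r_2+1}\omega(b-z)^2+Cr_2^{3-d}.
\end{equation}
Hence $\mathrm EY_K(a)\le C\sum_b\omega(a-b)\one\{|a-b|\le2r_2\}+o(1)$.

Choose $a=\gamma_s+\xi$, with $s$ uniform in $\cA$ and $\xi$ uniform in $B_r$. The average of $\mathrm EY_K(a)$ is at most
\begin{equation}
\frac{C}{|\cA|}\sum_{b\in\gamma\cup\gamma'}\sum_{s\in\cA}V_3(b-\gamma_s)+o(1)\le C\varepsilon+o(1).
\end{equation}
Choose $\varepsilon$ so that this is at most $y_0/4$. With conditional probability at least $\frac12$, at least half of the choices of $a$ then have $Y_K(a)\le y_0$. If $K$ is also $n$-good, only a fraction $o(1)$ of the choices are not clear. For such $K$, Eq.~\eqref{exposed} shows that the exponent in Lemma~\ref{lem:repel} is at least $c_1tn$. These $K$ therefore have total probability at most $2e^{-c_1tn}$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:zero}}\label{SI:zero}
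By Eq.~\eqref{short}, the walks from $0$ with at most $(j+1)\ell$ steps have total weight at most $C\ell e^{C_0j}$. Fix $\varepsilon$ from Lemma~\ref{lem:kill}, then $r$ from Lemma~\ref{lem:sparse} with $A=C_0+1$, and then $c_1$. All these constants depend only on $d$. We write $Q=\sum\rho(\gamma)\rho(\gamma')|P_{\gamma\gamma'}|$ as a sum over fresh walks with endpoints $x,y$, and divide it into three parts.

\emph{Distant endpoints.} Suppose that $|x|\ge|y|$ and $\log|x|\ge t^{-2}$. Take $R=\lfloor c\log|x|\rfloor$, with $c$ so small that $c_R\ge|x|^{-1/4}$. Apply Eq.~\eqref{mgf} with $s=R^2$ and with $p$ the uniform probability on $B_R(a)$. The sets $K$ for which $\max_{B_R(a)}m_K^2<M^2/2$ for some $a\in B_{|x|}$ have $\mu_{xy}$-weight at most $C|x|^de^{-ctR^2}$. For all other $K$, the exponent in Lemma~\ref{lem:repel} is at least $|x|^{3/4}M^2/2$. Since $t\ge(\log|x|)^{-1/2}$, the pair $x,y$ contributes at most $e^{-c(\log|x|)^{3/2}}$. The sum over such pairs is $o(1)$. The case $y=0$ is the stated bound on $G(0,x)$.

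\emph{Very long walks.} Suppose that $|x|,|y|<\exp(t^{-2})$ and that one of the walks has more than $n_*$ steps. Truncate both walks at $n_*$ steps, and call the results $\gamma,\gamma'$. For given $x,y$, the weight of the free configurations that begin in this way is at most $\rho(\gamma)\rho(\gamma')|P_{\gamma\gamma'}|$. Indeed, given the ghost cluster, the remaining sources multiply the weight by two correlations, each at most $1$.

The truncated pairs have total weight at most $Cn_*^{2d}$. We use Lemma~\ref{lem:bad} and Eq.~\eqref{pairs} for the clusters that are not $n_*$-good, Lemma~\ref{lem:sparse} if the longer walk is tame but not sparse, and Lemma~\ref{lem:kill} if it is sparse. The sum over truncated pairs is at most $Cn_*^{2d}\exp(-t^{-3})$. There are at most $C\exp(2dt^{-2})$ choices of $x,y$, so this part is also $o(1)$.

\emph{The remaining walks.} Fix $0<\eta\le1$, let $h\le h_1=\eta t^{3/2}$, and assume for the moment that
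\begin{equation}
M_1^2-M^2\le\varepsilon_0t,
\label{boot}
\end{equation}
for a constant $\varepsilon_0$ to be chosen. The pairs in which both walks have at most $4\ell$ steps contribute at most $C/t^2$. The clusters with $\cB(K)\ne\emptyset$ contribute at most $Cn_*^{2d}\exp(-t^{-c})=o(1)$. We may therefore restrict to pairs that lie in some $K$ with $\cB(K)=\emptyset$, and drop the last term in Lemma~\ref{lem:kill}.

Consider those pairs whose longer walk has between $j\ell$ and $(j+1)\ell$ steps, with $j\ge4$. If this walk is not sparse, the contribution is at most $C\ell^2e^{-j}$. If it is sparse, we use Eq.~\eqref{ratio} to pass to the field $h_1$ and then apply Eq.~\eqref{gold}. The contribution is at most
\begin{equation}
CL_1^2\exp\bigl[-c_1j+C(\varepsilon_0+o(1))j\bigr].
\end{equation}
Choose $\varepsilon_0$ so that the exponent is at most $-c_1j/2$. This choice does not depend on $\eta$. We conclude that Eq.~\eqref{boot} implies $Q\le C/(\eta t)^2$. The clusters with $|K|\le\ell$ have $\mu$-weight at most $C/t$ by Eq.~\eqref{short}, so it also implies
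\begin{equation}
\chi\le C/t+tQ\le C/(\eta^2t).
\label{chi}
\end{equation}

\emph{Removing the assumption.} Fix $\eta$ so that $\cM(1,\eta)^2-\kappa/\lambda\le\varepsilon_0/2$. Suppose that Eq.~\eqref{boot} fails at $h=0$ for a sequence $t\downarrow0$. By continuity it then holds with equality at some $h\in(0,h_1)$, where Eq.~\eqref{chi} applies. Monotonicity and concavity give, for each $\eta'>0$,
\begin{equation}
M(\beta,\eta't^{3/2})\le M(\beta,h)+C\eta^{-2}\eta'\sqrt t .
\end{equation}
Divide by $\sqrt t$, let $t\downarrow0$ using Proposition~\ref{prop:field}, and then let $\eta'\downarrow0$. We get $\kappa/\lambda\le\cM(1,\eta)^2-\varepsilon_0$, a contradiction. So Eq.~\eqref{boot} holds at $h=0$ for small $t$, which proves $Q\le C/t^2$ and $\chi\le C/t$.

Finally, for any $0<\eta\le1$, concavity now gives $M_1-M_0\le C\eta\sqrt t$. The clusters with $|K|\le A/t$ and $\cB(K)\ne\emptyset$ have total weight $o(1)$ by Lemma~\ref{lem:bad}. For the others, the two comparisons in the proposition follow from Eq.~\eqref{ratio} and Lemma~\ref{lem:compare}. \qed

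\end{document}
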